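# How Stiff Must a Constant Band Be? Tight Exponential Bounds for Multi-Robot Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PSK method (Pan, 2026) controls $K$ physics steps with gradients only. It replaces each hard constraint by a cubic wall of height $\Gamma$ on a band of width $d$. For $N$ disc robots among segments, some wall is known to keep every exact state feasible, but the proof gives no bound on its stiffness $\Gamma/d^2$, which limits the step size.

We show that the worst-case stiffness needed in the kinematic model is $2^{\Theta(\min\{N,K\})}$, up to a polynomial factor in $N$. This holds for $O(N)$ segments of bounded length, a workspace of side $O(N)$, a small constant initial clearance, and bands no wider than a robot radius. One scene defeats all such band widths. The lower bound also holds for the dynamic model and under sufficiently small smoothing of the normals.

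The cause is that each segment carries two walls, one per endpoint, so the surrogate can create energy. With exact normals, merging these walls preserves the feasible sets and reduces the required stiffness to a polynomial in $N$ and $K$.

## 1 Introduction

Gradient-based control through contact usually softens the contacts first. A soft wall must be stiff enough to enforce the constraints, yet gradient steps must shrink as its curvature grows.

Pan (2026) proves that PSK reaches an $\epsilon$-stationary control of a softened $K$-level problem in $O(\epsilon^{-3})$ iterations. Under an assumption that involves no constraint qualification, all exact softened states are also feasible. The motivating application is multi-robot navigation, where one wall serves every horizon in the kinematic model. That wall comes from semialgebraic geometry and compactness, without a quantitative bound. The experiments use tuned walls and test feasibility afterwards. This leaves a question:

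> *Can a wall of moderate stiffness guarantee feasibility for a large team of robots?*

The answer is negative, and we find the correct order of growth.

- **An exponential lower bound for every band.** We construct a scene with $N$ robots and $O(N)$ short segments. Every wall whose band is at most a robot radius and whose stiffness is below $2^{cN}$ produces an infeasible state within $O(N)$ steps, for some bounded controls. The bound concerns the simulated states themselves, so weakening the assumptions of the convergence theorem cannot avoid it (Section 4.1).
- **A matching upper bound.** We verify the constant-band assumption for the kinematic model with explicit, horizon-independent data. The stiffness is $2^{O(N)}$ for scenes of the above size. A convexity argument replaces the semialgebraic one (Section 4.2).
- **The dependence on the horizon, and a remedy.** With exact normals, the required stiffness grows at most like $2^K$. With one wall per robot–segment pair, it grows at most like $K^2$ (Section 4.3).

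## 2 Related Work

**Multilevel methods.** The closest work is Pan (2026). Its lower bound counts oracle calls on an abstract instance whose band shrinks with the accuracy. Ours concerns its navigation model, with a constant band that the designer chooses after seeing the scene. For unconstrained strongly convex levels, Wang and Ma (2026) obtain a fully first-order rate of order $\epsilon^{-2}$, with a power of the condition number in front. Wall stiffness enters such bounds through the condition number. I know of no earlier quantitative bounds on the stiffness needed in this model.

**Jams of hard discs.** Baryshnikov, Bubenik and Kahle (2014) relate critical points of the clearance to balanced stresses. Ashwin and Bowles (2009) enumerate jammed states in a narrow channel. Exponential behaviour of a different quantity, the number of elastic collisions, is established by Burago and Ivanov (2021) and Qiu (2026).

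Our upper bound uses two classical ideas. An equilibrium stress certifies a global minimum of a convex problem, as in Connelly (1982). Near-critical values occupy little measure, as in Yomdin (1983). Our tuning device is a mechanical form of expansion in a non-integer base (Rényi, 1957).

**Spurious contact forces.** Du et al. (2023) show that adding one barrier per mesh primitive creates energy ridges that resist sliding. Those forces come from a potential. In the model studied here, the number of engaged walls depends on the previous state. We use this dependence to produce a force that drives a robot steadily uphill.

## 3 Problem Statement

We use the kinematic model of Pan (2026), with the robot diameter and the tracking weight normalized to one.

**Scenes.** A scene has $N$ robots and $m$ segments $S_j=[o_{j,0},o_{j,1}]$ in a square $Q=[-R,R]^2$, where $R\ge1$. Put $L=\sum_j(1+|S_j|)$. A state $y\in\mathbb R^{2N}$ lists the robot centres. We write $\|y\|$ for its Euclidean norm and $\|y\|_\infty=\max_r|y_r|$.

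An *edge* $e$ is a pair of robots or a robot–segment pair. Its clearance $\operatorname{clr}_e(y)$ is the corresponding distance minus one. This is a convex function of $y$. Put $\operatorname{clr}=\min_e\operatorname{clr}_e$.

**Constraints.** At the previous state $p$, let $\nu_e(p)$ be the unit vector to $p_r$ from the other robot, or from the nearest point of the segment. The constraints $h_l\le0$ are
$$
h_e(p,y)=1-\langle\nu_e(p),y_r-y_{r'}\rangle,\qquad
h_{e,k}(p,y)=1-\langle\nu_e(p),y_r-o_{j,k}\rangle\quad(k=0,1).
$$
The smallest margin $-h_l$ belonging to edge $e$ is the linearization
$$
\ell_e(p,y)=\operatorname{clr}_e(p)+\langle\nabla\operatorname{clr}_e(p),y-p\rangle .
$$
If $\operatorname{clr}(p)\ge-\frac12$, then
$$
\operatorname{clr}_e(y)-4\|y-p\|_\infty^2\le \ell_e(p,y)\le\operatorname{clr}_e(y).\tag{1}
$$
The right inequality is convexity. The left one follows from $|a+z|\le|a|+\langle a/|a|,z\rangle+|z|^2/(2|a|)$.

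**Walls.** For a band $d>0$ and a height $\Gamma>0$, put
$$
\psi(z)=\begin{cases}\Gamma(1-z/d)_+^3,&z\ge0,\\ \Gamma(1-3z/d+3z^2/d^2),&z<0,\end{cases}
\qquad W_p(y)=\sum_l\psi(-h_l(p,y)).
$$
The largest value of $\psi''$ is $6\Gamma/d^2$. We call $\Gamma/d^2$ the *stiffness*. Targets $x_i\in Q^N$ generate the exact chain
$$
y_i=\arg\min_y\ \tfrac12\|y-x_i\|^2+W_{y_{i-1}}(y).\tag{2}
$$

**Definition 1.** Fix $\sigma_0\in(0,\frac12]$. A *start* is a state $y_0\in Q^N$ with $\operatorname{clr}(y_0)\ge\sigma_0$. A wall is *$K$-safe* if $h_l(y_{i-1},y_i)\le0$ for all $l$ and $i\le K$, for every start and all targets.

**Smoothing.** We use the exact normals unless stated otherwise. PSK uses smoothed normals with a parameter $\eta>0$. We need two of their properties (Pan, 2026, Appendix D). They have norm at most one. They also lie within $2\sqrt\eta$ of the exact normals whenever $\operatorname{clr}(p)\ge-\frac12$.

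## 4 The Stiffness of Safe Walls

### 4.1 Every band needs an exponentially stiff wall

**Theorem 1 (Lower bound).** *There are absolute constants $\sigma_0,c,C>0$ such that, for every sufficiently large $n$, the following holds. There is a scene with $4n+4$ robots, at most $Cn$ segments of length at most one, and $R\le Cn$, together with two starts. For every wall with*
$$
d\le\tfrac12,\qquad \Gamma/d^2\le2^{cn},
$$
*some targets produce an infeasible state within $Cn$ steps from one of these starts.*

*The conclusion also holds in the dynamic model of Pan (2026), with unit mass and time step, zero initial velocity, and control forces of norm at most $2$ per robot. For each such wall, both conclusions persist for all sufficiently small $\eta$.*

Proposition 4 and Theorem 2 of Pan (2026) supply a safe wall that depends on neither the start nor the small parameter $\eta$. Its band satisfies $d\le\sigma_0/2+1/8$, so Theorem 1 applies to it. PSK's inner step is $1/(2L_{yy})$, where $L_{yy}$ bounds the stage Hessian on a box that contains violating states. Thus $L_{yy}\ge6\Gamma/d^2$, and the prescribed step is $2^{-\Omega(N)}$ on our scene.

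**Sketch of proof.** A robot facing the interior of a segment feels two identical walls. A robot facing an endpoint feels one. We arrange segments like the teeth of a ratchet, so that the robot climbs each tooth against one wall and descends with the help of two. The teeth pull it into a narrowing funnel with no control force.

A second robot forms the other side of the funnel. To start the process with bounded force, this robot must be positioned to exponential accuracy, at a place that depends on $d$. Two struts with $n$ binary switches each do this for every small $d$. Appendix B gives the proof.

### 4.2 An explicit wall for all horizons

**Theorem 2 (Upper bound).** *For every scene and $\sigma_0\in(0,\frac12]$, there is a wall with $d\le\sigma_0$ that is $K$-safe for all $K$ and satisfies*
$$
\frac{\Gamma}{d^2}\le\frac{\Gamma}{d^3}\le\Big(\frac{2NR}{\sigma_0}\Big)^{C}\min\big\{(N+m+1)^{CN},\,2^{C(N+L)}\big\}
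$$
*for an absolute constant $C$. For all sufficiently small $\eta$, Assumption 2 of Pan (2026) holds with this wall.*

**Sketch of proof.** If the normals of a set of contacts nearly balance, their common clearance is nearly the value of a convex program. That program depends only on the set of contacts. We count these sets and place the band away from all their values (Appendix A.1).

Adapting the band to the scene is essential. For one robot, Theorem 2 gives a stiffness polynomial in $m$. A band fixed in advance can require exponentially more.

**Proposition 3 (A prescribed band).** *Take $\sigma_0$ from Theorem 1. For every $d\le\sigma_0$ and every sufficiently large $n$, there is a one-robot scene with $O(n)$ segments and $R=O(1)$ in which every $Cn$-safe wall of band $d$ has $\Gamma/d^3\ge2^{cn}$.*

### 4.3 Can a short horizon help?

In the *merged model*, the two endpoint walls of an obstacle edge are replaced by the single wall $\psi(\ell_e(p,y))$. The hard feasible sets do not change.

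**Proposition 4 (Energy bounds).** *For every scene and every $d\le\sigma_0$, the height $\Gamma=2^{K+3}NR^2$ is $K$-safe. In the merged model, the height $\Gamma=4NR^2K^2$ is $K$-safe.*

**Corollary 5 (Worst-case stiffness).** *Take $\sigma_0$ from Theorem 1 and a sufficiently large constant $C_0$. Consider scenes with $N$ robots, at most $C_0N$ segments of length at most one, and $R=C_0N$. Let $\mathsf S(N,K)$ be the supremum, over these scenes, of the infimal stiffness of a $K$-safe wall with $d\le\frac12$. There are constants $c',C'>0$ such that, whenever $\min\{N,K\}$ is sufficiently large,*
$$
2^{c'\min\{N,K\}}\le \mathsf S(N,K)\le N^{C'}\,2^{C'\min\{N,K\}}.
$$

*Proof.* The upper bound follows from Theorem 2 and from Proposition 4 with $d=\sigma_0$. For the lower bound, apply Theorem 1 with $n$ a small multiple of $\min\{N,K\}$. Park the unused robots away from everything else, with targets at their own positions. ∎

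## 5 Conclusion

In worst-case navigation scenes, the feasibility guarantee for a constant band costs a stiffness exponential in $\min\{N,K\}$. One wall per edge avoids this cost at polynomial horizons, although the merged constraint must be smoothed before PSK's analysis can apply.

Our lower bound concerns violations of the linearized hard constraints, which is what the guarantee rules out. It does not cover a fixed positive amount of smoothing, and it is not a running-time bound for all algorithms. It remains open whether the merged model has a polynomially stiff wall that is safe for every horizon.

## References

- S. S. Ashwin and R. K. Bowles. Complete jamming landscape of confined hard discs. *Physical Review Letters*, 2009.
- Y. Baryshnikov, P. Bubenik and M. Kahle. Min-type Morse theory for configuration spaces of hard spheres. *International Mathematics Research Notices*, 2014.
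- D. Burago and S. Ivanov. Examples of exponentially many collisions in a hard ball system. *Ergodic Theory and Dynamical Systems*, 2021.
- R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 1982.
- Y. Du, Y. Li, S. Coros and B. Thomaszewski. No free slide: spurious contact forces in incremental potential contact. arXiv:2308.01696, 2023.
- Z. Pan. PSK: a matrix-free single-loop method for $K$-level physics-based control. arXiv:2611.19660, 2026.
- H. Qiu. Example of exponential many collisions of identical hard disks in the plane. arXiv:2610.14282, 2026.
- A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1957.
- X. Wang and S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983.

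## Appendix A. Upper bounds

### A.1 Explicit escape from jams

For a nonempty edge set $A$, put
$$
c_A=\min_q\max_{e\in A}\operatorname{clr}_e(q).
$$
Projecting every robot onto $Q$ increases no clearance, so the minimum is attained in $Q^N$. Call $A$ *local* if $|A|\le2N+2$ and some $p$ with $\operatorname{clr}(p)\ge0$ has $\operatorname{clr}_e(p)\le1$ for all $e\in A$.

**Lemma 6 (Counting levels).** *Local sets give at most*
$$
J:=\min\{(N+m+1)^{CN},\,2^{C(N+L)}\}
$$
*distinct positive values $c_A$, for an absolute constant $C$.*

*Proof.* The first bound counts all edge sets of size at most $2N+2$.

For the second, tile the plane by squares of side $\frac12$. Each square holds at most one robot of $p$, so we can name the robots by their squares. Renaming does not change $c_A$.

Consider the graph formed by the pair edges of $A$. A component that has no obstacle edge in $A$ can be collapsed to a point, so it does not affect a positive $c_A$. The obstacle edges form a subset of $O(L)$ possible square–segment pairs. Starting from their squares, explore the remaining components breadth first. The neighbours of each robot form a subset of $O(1)$ nearby squares. Hence $O(L+N)$ bits determine $c_A$. ∎

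Put
$$
\epsilon=\frac{\sigma_0}{16J},\qquad \varrho=4N+2R,\qquad R_1=32\varrho\sqrt N R,\qquad \Delta=\frac{\epsilon^2}{20R_1}.
$$
Choose $\tau\in[\sigma_0/4,\sigma_0/2]$ with $|\tau-c_A|>\epsilon$ for every local $A$. At least half of this interval qualifies. Define
$$
\mathcal S=\{p:\operatorname{clr}(p)\ge\tau,\ \|p\|\le R_1\}.
$$

**Lemma 7 (Comparison point).** *Every $p\in\mathcal S$ admits $\bar y$ with $\|\bar y\|\le R_1-6\sqrt NR$ and $\ell_e(p,\bar y)\ge\tau+\Delta$ for all $e$.*

*Proof. Step 1 (A small motion gains slack).* We claim that some $z$ with $\|z-p\|\le\epsilon$ has $\ell_e(p,z)\ge\tau+\Delta$ for all $e$. Otherwise the minimax theorem gives a probability vector $\lambda$ with
$$
\sum_e\lambda_e(\operatorname{clr}_e(p)-\tau)+\epsilon\Big\|\sum_e\lambda_e\nabla\operatorname{clr}_e(p)\Big\|<\Delta .
$$
By Carathéodory's theorem, we may assume its support has at most $2N+2$ edges.

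Let $A$ consist of the supported edges with $\operatorname{clr}_e(p)\le\tau+\epsilon$. The mass outside $A$ is at most $\Delta/\epsilon\le\frac12$, so $A$ is nonempty and local. Let $\lambda'$ be the normalized restriction of $\lambda$ to $A$. Each gradient has norm at most $\sqrt2$, so
$$
\Big\|\sum_e\lambda'_e\nabla\operatorname{clr}_e(p)\Big\|\le5\Delta/\epsilon.
$$
For $q\in Q^N$ we have $\|q-p\|\le2R_1$. Convexity then gives
$$
\max_{e\in A}\operatorname{clr}_e(q)\ge\tau-10R_1\Delta/\epsilon=\tau-\epsilon/2 .
$$
Taking $q=p$ in the definition of $c_A$ gives $c_A\le\tau+\epsilon$. Thus $|c_A-\tau|\le\epsilon$, a contradiction.

*Step 2 (Distant clusters move inward).* Join two robots if their distance in $p$ is at most $4$. If the cluster of robot $r$ comes within distance $4$ of $Q$, put $a_r=0$. Otherwise let $a_r$ be the position of a fixed representative of that cluster. In both cases $|p_r-a_r|\le\varrho$. Set $\bar y=z-a/(4\varrho)$.

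This shift leaves $\ell_e$ unchanged within a cluster, and on obstacle edges with $a_r=0$. Every other edge has length $D_e>4$ at $p$. Its relative shift is at most $(D_e+2\varrho)/(4\varrho)\le D_e/4$. Hence
$$
\ell_e(p,\bar y)\ge\tfrac34D_e-1-\sqrt2\,\epsilon\ge1\ge\tau+\Delta .
$$
Finally,
$$
\|\bar y\|\le\Big(1-\frac1{4\varrho}\Big)R_1+\frac{\sqrt N}4+\epsilon\le R_1-6\sqrt NR.\qquad∎
$$

**Proof of Theorem 2.** Take $d=\tau+\Delta/4$ and $\Gamma/d^3=R_1^2(4/\Delta)^3$. The latter is $O(R_1^5J^6\sigma_0^{-6})$, which gives the stated bound.

Every start lies in $\mathcal S$. Let $p\in\mathcal S$, and let $y$ be the step from $p$ with target $x$. All walls vanish at $\bar y$, so
$$
\tfrac12\|y-x\|^2+W_p(y)\le\tfrac12\|\bar y-x\|^2\le\tfrac12R_1^2<\psi(\tau).
$$
Thus every margin exceeds $\tau$, and $\operatorname{clr}(y)\ge\tau$. Also $\|y\|\le\|\bar y\|+2\|x\|\le R_1$. Hence $y\in\mathcal S$, and induction proves safety.

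For small $\eta$, the smoothed margins at $\bar y$ are at least $\sigma_*:=\tau+\Delta/2$, uniformly over $\mathcal S$. The same argument applies, because normals of norm at most one still give margins that bound the true clearances from below.

It remains to check Assumption 2 of Pan (2026). Take $\tau_{\rm cb}=\tau$, the above $\sigma_*$, and $\Upsilon_{\rm cb}=3R_1^2$. Its formulas $d=(\tau_{\rm cb}+\sigma_*)/2$ and $\Gamma/d^3=\Upsilon_{\rm cb}/(3(\sigma_*-d)^3)$ give our wall.

- All cores equal the compact invariant set $\mathcal S$.
- The force condition holds because $\langle\bar y-x,\bar y-y\rangle-\|\bar y-y\|^2\le R_1^2/4$.
- For an arbitrary predecessor, every margin at $x$ is at least $-1-3R$. Comparison with $x$ therefore bounds $\|y\|$ uniformly, and one large ball serves as every tube.

The regularity conditions on the model do not involve the wall and are verified in that paper. ∎

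### A.2 Energy bounds

**Proof of Proposition 4.** Put $U(y)=\sum_e\psi(\operatorname{clr}_e(y))$. By (1), and because an edge has at most two walls,
$$
U(y)\le W_p(y),\qquad W_p(p)\le2U(p).
$$
Let $M_i$ be the optimal value in (2). Set $x_0=y_0$ and $M_0=0$. Since $d\le\sigma_0$, we have $\frac12\|y_i-x_i\|^2+U(y_i)\le M_i$ for all $i\ge0$. Also $\|x_i-x_{i-1}\|^2\le8NR^2$.

Testing (2) at $y_{i-1}$, as in a majorization–minimization argument, gives
$$
M_i\le\tfrac12\|y_{i-1}-x_i\|^2+2U(y_{i-1})\le2M_{i-1}+8NR^2 .
$$
Thus $M_i<2^{i+3}NR^2$.

In the merged model $W_p(p)=U(p)$. The triangle inequality then gives $\sqrt{M_i}\le\sqrt{M_{i-1}}+2\sqrt NR$, so $M_i\le4NR^2i^2$.

In both cases, no wall exceeds $\psi(0)=\Gamma$ for $i\le K$. Each state is therefore feasible, which also ensures that the next normals are defined. ∎

## Appendix B. The hard scene

**Idea of the proof.** A *frame* of robots holds one robot, the *pivot*, at an adjustable position. Another robot, the *rotor*, travels between the pivot and a row of segments, the *teeth*. Appendix B.1 tunes the frame and bounds its response to a load. Appendix B.2 shows that the rotor advances by itself. Appendix B.3 brings the rotor to the entrance.

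**Conventions.** Choose positive constants $w,\delta,\xi_1,d_1$ in this order, each sufficiently small in terms of the earlier ones. None depends on $n$. Put
$$
\sigma_0=d_1/8,\qquad \xi_0=0.9^{\,n/3},
$$
and take $n$ so large that $\xi_0<\xi_1/2$.

In B.1 and B.2, the constants $c$, $C$ and those in $O(\cdot)$ are independent of all these parameters. We write $o(1)$ for $O(\xi_1+d_1)$, and make such terms smaller than $\delta^3$. Until the final proof, $0<d\le d_1$ and $D=1+d$.

The *depth* of constraint $l$ is $t_l=d+h_l(p,y)$, so the constraint is violated exactly when $t_l>d$. Define
$$
V_p(y)=\sum_l(t_l)_+^3,\qquad \kappa=\Gamma/d^3 .
$$
The *cubic chain* is (2) with $\kappa V_p$ in place of $W_p$. These two functions have the same gradient at every feasible point. By strong convexity, an exact chain that stays feasible equals the cubic chain. It therefore suffices to make the cubic chain infeasible.

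The cubic chain moves from $p$ to a prescribed $y$ under the target
$$
x=y+\kappa\nabla V_p(y).\tag{3}
$$
In particular, a minimizer $y$ of $V_p$ is reached with $x=y$, whatever the height.

### B.1 The frame

**Construction.** Put $a_*=-\frac52w^2/(1-\frac{\sqrt3}2)$, which is about $-18.7w^2$. The pivot has nominal position $P_{2n+1}=(0,-2-\sqrt3a_*)$. Define the other nominal positions by $P_{j-1}=P_j-E_j$ for $0\le j\le2n+1$. Here $E_{2n+1}=(\frac{\sqrt3}2,\frac12)$ and, for the remaining indices,
$$
E_{2k-1}=E_{2k}=\begin{cases}(1,0),&n-k\text{ even},\\(\frac{\sqrt3}2,\frac12),&n-k\text{ odd}.\end{cases}
$$

The left strut has robots $0,\dots,2n$. Its segments all have length $\frac15$.

- An even robot $j$ is a *slider*. The strut turns there by $30^\circ$. Let $E_j^\perp$ be the unit normal to $E_j$ with $\langle E_j^\perp,E_{j+1}\rangle=\frac12$. The slider has one *guide*, a segment parallel to $E_j$ and centred at $P_j-E_j^\perp$.
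- An odd robot $j$ is a *switch*. The strut is straight there. Fix either unit normal $E_j^\perp$. The switch has two guides parallel to $E_j$, centred at $P_j-(1+w)E_j^\perp$ and $P_j+(1+2w)E_j^\perp$.
- A *stop*, perpendicular to $E_0$, is centred at $P_{-1}$.

The right strut is the mirror image in the vertical axis. The frame consists of both struts and the pivot. The rotor has nominal position $P_{2n+1}+(0,1)$.

For each $b=\xi_0(1+\delta)^j\le4\xi_1$ with $j\ge0$, add a tooth. It is the segment of length $\frac15$ that starts at its *base* $(b,-\frac{1+\delta}4b^2)$ and runs in direction $(1,-\frac{1+\delta}2b)$ to its *tip*. The teeth are thus tangent to one parabola. For fixed $\delta$, their number is linear in $n$.

**Separation.** Call an edge *near* if it joins one of the following:

- consecutive robots of a strut, including the pivot;
- a robot and one of its own guides, or robot $0$ and its stop;
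- the rotor and the pivot or a tooth.

Every other edge has nominal length at least $\sqrt2-\frac1{10}$, as we now check. Within a strut, all directions differ by at most $30^\circ$. Hence $|\langle E_j,P_i-P_j\rangle|\ge\sqrt3$ for $|i-j|\ge2$. The centre of a guide is at distance at least $\sqrt2$ from the two adjacent robots.

Relative to the pivot, the left robots have abscissa at most $-\frac{\sqrt3}2$ and height at most $-\frac12$. The last left guide is centred at $(-\frac{\sqrt3}2,-\frac32)$. All other left segments have abscissa below $-1.7$, and the teeth have height above $1.9$. These bounds cover the remaining edges.

In the motions below, each robot stays within $\frac1{50}$ of its nominal position. Edges that are not near therefore keep clearance at least $\frac15$.

**Rest positions.** Let $0\le\sigma\le2d_1$, and let $\beta_1,\dots,\beta_n\in[-2w,2w]$. Place

- slider $2k$ at $P_{2k}+a_kE_{2k}+\sigma E_{2k}^\perp$;
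- switch $2k-1$ at $P_{2k-1}+a'_kE_{2k-1}+\beta_kE_{2k-1}^\perp$.

Set $a_0=\sigma$, and require consecutive robots to be at distance $1+\sigma$. This gives
$$
a_k'=\tfrac{\sqrt3}2a_{k-1}+\tfrac\sigma2-1+\sqrt{(1+\sigma)^2-(\beta_k-\lambda_k)^2},
$$
$$
a_k=a_k'-1+\sqrt{(1+\sigma)^2-(\beta_k\pm\sigma)^2},
$$
where $\lambda_k=\pm\frac12a_{k-1}\pm\frac{\sqrt3}2\sigma$ and the signs are fixed by the geometry. Write $a_k=F_k(a_{k-1},\beta_k,\sigma)$. For $|a|\le100w^2$ and $\sigma\le w^3$,
$$
F_k=\tfrac{\sqrt3}2a-\beta^2+O(w^3),\qquad|\partial_aF_k|\le0.9,\qquad\partial_\beta F_k=O(w),\qquad\partial_\sigma F_k=O(1).\tag{4}
$$
In particular, the interval $|a|\le100w^2$ is invariant.

Mirror this configuration on the right. Place the pivot on the axis, at distance $1+\sigma$ from the last sliders. Its height is
$$
-2+\sqrt3(a_n-a_*)+O(w^3),\tag{5}
$$
and this height has bounded derivatives in $a_n$ and $\sigma$. By the contraction in (4), all rest positions are Lipschitz in $(\beta,\sigma)$ for the maximum norm, uniformly in $n$.

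**Lemma 8 (Tuning).** *For $\sigma=d$, there are offsets $\beta_k\in\{-w+d,\ 2w-d\}$ for which the pivot rests at $q=(0,-2D+O(\xi_0^3))$.*

*Proof.* By (4), the two offsets give the maps
$$
a\longmapsto a_*+\tfrac{\sqrt3}2(a-a_*)\pm\tfrac32w^2+O(w^3).
$$
Their images of $I=[a_*-3w^2,a_*+3w^2]$ together cover $I$. By (5) and continuity, some value of $a_n$ in $I$ gives height exactly $-2D$.

Choose successive preimages of that value in $I$, for $k=n,\dots,1$, and use the corresponding offsets. Starting from the actual value $a_0=d$ changes $a_n$ by $O(0.9^n)=O(\xi_0^3)$. ∎

Fix these offsets, and call the resulting frame position $\hat p$. Each switch has clearance $d$ from one guide and $3w-d$ from the other. The frame edges with clearance $d$ at $\hat p$ are its *bearings*.

A *$\xi$-state* is a state in which every frame robot is within $\xi^2$ of its position in $\hat p$, and the rotor is at $(\xi,z)$ with $|z+D|\le\xi^2$.

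**Lemma 9 (Response of the frame).** *Let $p$ be a $\xi$-state with $\xi_0\le\xi\le\xi_1$. Let $\nu$ be the unit vector from the pivot to the rotor at $p$.*

*(i) There are unique numbers $\omega_e$, indexed by the bearings, such that $\sum_e\omega_e\nabla\operatorname{clr}_e(p)$ equals $\nu$ on the pivot and zero on every other robot. They are positive, and $\sum_e\omega_e\le C$.*

*(ii) A bearing has depth $t_e=-\langle\nabla\operatorname{clr}_e(p),y-\hat p\rangle+O(\xi^4)$. If all $|t_e|\le t$, then every frame robot of $y$ is within $C(t+\xi^4)$ of its position in $\hat p$.*

*Proof.* The nearest point of each bearing guide or stop is interior. Its two constraints therefore coincide. Let $\nu_j=E_j+O(w)$ be the normal of the link entering robot $j$, where the stop acts as link $0$.

(i) At the pivot, $\nu=(0,1)+o(1)$ is a unique combination of the two link normals $(\pm\frac{\sqrt3}2,\frac12)+O(w)$. Its coefficients are positive and bounded.

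Proceed backward along each strut. At robot $j$, the guide must cancel $\omega_j\nu_j-\omega_{j+1}\nu_{j+1}$. The component along $E_j$ gives
$$
\omega_j=(\langle E_j,E_{j+1}\rangle+O(w))\,\omega_{j+1}.
$$
These coefficients are positive and shrink by a factor of at most $0.9$ every two links.

The normal component determines the guide coefficient. At a slider, it is $(\frac12+O(w))\omega_{j+1}$. At a switch with offset $\beta$, the normal components of $\nu_j$ and $\nu_{j+1}$ are $\beta+O(w^2)$ and $-\beta+O(w^2)$. The bearing guide has normal $-\operatorname{sgn}(\beta)E_j^\perp$, so its coefficient is $(|\beta|+O(w^2))(\omega_j+\omega_{j+1})>0$. Summing a geometric series proves the bound.

(ii) The formula for $t_e$ is (1) applied at $\hat p$. Put $t'=t+C\xi^4$. The guides bound each normal displacement by $t'$. If $A_j$ is the absolute displacement of robot $j$ along $E_j$, the links give
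$$
A_0\le t',\qquad A_j\le(\langle E_j,E_{j-1}\rangle+O(w))A_{j-1}+Ct'.
$$
The same contraction yields $A_j\le Ct'$. The pivot's two link normals are uniformly independent, so they bound its displacement as well. ∎

### B.2 The ratchet

Fix a $\xi$-state $p$ with $\xi_0\le\xi\le\xi_1$. Write $\nu=(\sin\alpha,\cos\alpha)$, so that $\alpha=\xi(1+o(1))$, and put $\nu^\perp=(\cos\alpha,-\sin\alpha)$. Introduce coordinates $\zeta,s,\pi$ for the next state by
$$
y_{\rm rotor}=q+(D+\xi^2\zeta)\nu+\xi s\,\nu^\perp,\qquad\langle\nu,y_{\rm pivot}-q\rangle=\xi^2\pi.\tag{6}
$$
The pivot–rotor depth is exactly $\xi^2(\pi-\zeta)$.

**Lemma 10 (Depth of a tooth).** *For a tooth $b$, put $v=b/\xi$, $u=v-2$ and $u'=(\delta v-u)_+$. Its base constraint has depth $\xi^2(H+\chi\zeta-gs)$. The coefficients do not depend on $y$, and they satisfy $1-o(1)\le\chi\le1$ and*
$$
g=-u-\frac{u'}2+o(1)(1+v),\qquad H=\frac{\delta v^2-u^2}4+\frac{u'^2}8+o(1)(1+v)^2.
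$$
*The tip depth is smaller by a nonnegative amount that does not depend on $y$. This amount is zero for $-1\le u\le0$, and at least $\delta\xi/20$ for $4\delta\le u\le1$.*

*Proof.* Write downward unit vectors as $(\sin\theta,-\cos\theta)$. The direction from the base to the rotor has angle $\theta_1=(\xi-b)(1+o(1))$. The perpendicular to the tooth has angle $\theta_2=-\frac{1+\delta}2b(1+o(1))$.

The nearest point of the tooth is its base if $\theta_1\le\theta_2$. Otherwise it is interior, since both angles are small compared with the length of the tooth. Thus the normal has angle
$$
\theta=\min\{\theta_1,\theta_2\}=\xi\big(1-v-u'/2+o(1)(1+v)\big).
$$
Substituting (6) into the constraint gives $\chi=\cos(\theta+\alpha)$ and $g=\sin(\theta+\alpha)/\xi$. With Lemma 8, it also gives
$$
\begin{aligned}
\xi^2H&=D+b\sin\theta-\Big(2D-\tfrac{1+\delta}4b^2\Big)\cos\theta+D\cos(\theta+\alpha)+O(\xi^3)\\
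&=b\theta+\theta^2+\tfrac{1+\delta}4b^2-\tfrac12(\theta+\alpha)^2+o(1)(\xi+b)^2 .
\end{aligned}
$$
Inserting $\theta$ and $\alpha$ proves the formulas.

The base depth minus the tip depth is $\frac15\sin(\theta_2-\theta)$. The last claim follows from $\theta_2-\theta_1=\xi\big((u-\delta v)/2+o(1)(1+v)\big)$. ∎

For $|u|\le1$, Lemma 10 gives
$$
g=g_0(u)+O(\delta),\qquad H=\delta+H_0(u)+O(\delta|u|+\delta^2),\tag{7}
$$
where
$$
(g_0,H_0)=\begin{cases}(-u,\ -u^2/4),&u\ge0,\\(-u/2,\ -u^2/8),&u\le0.\end{cases}
$$
These teeth fill the range $|u|\le1$ with spacing $\delta v\in[\delta,3\delta]$. For $|u|>1$, the lemma gives
$$
H\le-c(1+v)^2,\qquad|g|\le C(1+v).\tag{8}
$$

**Lemma 11 (The rotor advances).** *$V_p$ has a minimizer that is a $\xi'$-state with $(1+\delta/2)\xi\le\xi'\le2\xi$. At this minimizer, some depth is at least $\delta^2\xi^2$.*

*Proof.* Let $\widetilde V\le V_p$ retain only the bearings, the pivot–rotor edge, and the teeth with $|u|\le1$. It attains its minimum. Indeed, minimizing it amounts to minimizing the $\ell^3$ norm over the polyhedron of nonnegative vectors that dominate some attainable depth vector.

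Let $y$ be a minimizer. In this proof, depths are divided by $\xi^2$. Unlabelled sums run over the $O(1/\delta)$ retained tooth constraints. Put
$$
T=(\pi-\zeta)_+,\qquad B=\zeta+\delta .
$$

*Step 1 (Equilibrium).* Stationarity in the rotor coordinates gives
$$
T^2=\sum\chi\,t_+^2,\qquad \Phi(s):=\sum g\,t_+^2=0 .\tag{9}
$$
We regard $\Phi$ as a function of $s$ with $\zeta$ fixed. Each of its terms is nonincreasing in $s$.

Stationarity in the frame and Lemma 9(i) give $m_e(t_e)_+^2=\omega_eT^2$. Here $m_e\in\{1,2\}$ is the number of constraints of bearing $e$. Hence $t_e\le CT$, and all $t_e$ are positive if $T>0$. Multiplying the formula of Lemma 9(ii) by $\omega_e$ and summing gives
$$
-\pi=\sum_e\omega_et_e+o(1).\tag{10}
$$
Since $\zeta\ge\pi-T$, we obtain $B\ge\delta/2-CT$.

*Step 2 (Many teeth are engaged).* Replacing $s$ by zero cannot decrease $\widetilde V$, and it changes only the tooth terms. At $s=0$, (7) bounds every tooth depth by $B_++C\delta^2$. Therefore, using Hölder's inequality and (9) for the second bound,
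$$
\sum t_+^3\le\frac C\delta(B_++C\delta^2)^3,\qquad T^2\le\frac C\delta(B_++C\delta^2)^2 .\tag{11}
$$
Step 1 gives either $B\ge\delta/4$ or $T\ge c\delta$. In both cases $B\ge c\delta^{3/2}$.

There is a tooth with $u\in[4\delta,7\delta]$ and one with $u\in[-7\delta,-4\delta]$. By Lemma 10, their coefficients $g$ have opposite signs. One of them has $-gs\ge0$, so its depth is at least $\chi B-C\delta^2\ge\delta^2$.

Thus $T>0$, all bearing depths are positive, and (10) gives $\pi\le o(1)$. Since $T+B=\pi+\delta$,
$$
c\delta^{3/2}\le B\le2\delta,\qquad 0<T\le\delta,\qquad|\zeta|\le\delta .\tag{12}
$$
By (11), all tooth depths are at most $C\delta^{2/3}$. Applying this to teeth with $u=\pm\delta^{1/3}+O(\delta)$ and using (7) gives $|s|\le C\delta^{1/3}$.

*Step 3 (The net force points forward).* We evaluate $\Phi$ at the argument $\delta$. By (7) and (12), only teeth with $|u|\le C\sqrt B$ contribute. There are $O(\sqrt B/\delta)$ of them, with spacing $2\delta(1+O(\sqrt\delta))$. Each base constraint contributes
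$$
g_0(u)(B+H_0(u))_+^2+O(\delta B^2).
$$
For $u\le0$, the tip constraint contributes the same amount. For $u\ge4\delta$, its depth is at most $C\delta-\delta/(20\xi)<0$, so it contributes nothing. The $O(1)$ teeth in between contribute $O(\delta B^2)$.

On each half-line, $|g_0|(B+H_0)_+^2$ is unimodal with maximum $O(B^{5/2})$. Comparing the sums with integrals gives
$$
\begin{aligned}
\Phi(\delta)&=\frac1{2\delta}\left[2\int_0^\infty\frac u2\Big(B-\frac{u^2}8\Big)_+^2du-\int_0^\infty u\Big(B-\frac{u^2}4\Big)_+^2du+O(\sqrt\delta B^3)\right]+O(B^{5/2})\\
&=\frac{B^3}{3\delta}\big(1+O(\delta^{1/4})\big)>0 .
\end{aligned}
$$
Both integrals equal $2B^3/3$, so the surplus comes from the second wall. The error estimate uses $\delta/\sqrt B\le C\delta^{1/4}$. Since $\Phi$ is nonincreasing and $\Phi(s)=0$, we conclude that $s>\delta$.

*Step 4 (The next state).* By Lemma 9(ii) and (12), each frame robot is within $C(\delta\xi^2+\xi^4)\le\xi^2$ of its rest position. By (6), the rotor has abscissa $\xi'=\xi(1+s+o(1))$ and height $-D-\xi^2(\frac12+O(\delta^{1/3}))$. Hence $y$ is a $\xi'$-state with $\xi'$ in the stated range.

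The omitted teeth have negative depth, by (8), $|\zeta|\le\delta$ and $|s|\le C\delta^{1/3}$. Every other omitted edge has clearance at least $w$ at $p$, so its margin is at least $w-C\xi_1>d$. Thus $V_p(y)=\widetilde V(y)$, and $y$ minimizes $V_p$. ∎

### B.3 Proofs of the main results

Constants may now depend on the fixed parameters $w,\delta,\xi_1,d_1$.

**Lemma 12 (Entering the funnel).** *There is a start, independent of $d\le d_1$, with the following property. If $\kappa\le c\,\xi_0^{-4}/n$, the cubic chain can be made infeasible in $O(n)$ steps, with targets satisfying $\|x_i-y_i\|_\infty\le1$.*

*Proof. Step 1 (Approach).* For $\theta\in[0,1]$, define $p(\theta)$ as follows. Put the frame at rest with
$$
\sigma=d+\theta^2(2d_1-d)
$$
and offsets $(1-\theta^2)\beta_k$, where the $\beta_k$ come from Lemma 8. Put the rotor at distance $1+\sigma$ from the pivot, in direction $(-\sin\frac\theta{100},\cos\frac\theta{100})$. The state $p(1)$ does not depend on $d$. The path is Lipschitz in $\|\cdot\|_\infty$, uniformly in $n$ and $d$.

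We claim that
$$
\operatorname{clr}(p(\theta))\ge d+d_1\theta^2\qquad(\xi_0\le\theta\le1).
$$
The links, stops, slider guides and pivot–rotor edge have clearance $\sigma$. The two guides of a switch have clearances $d+\theta^2|\beta_k|$ and at least $w$. By (4), the pivot's height is $-2D+O(w^2\theta^2+\xi_0^3)$, with an absolute constant. The rotor's height is therefore at most $-D-\frac14(\theta/100)^2$. It is thus at least $D+d_1\theta^2$ below the horizontal axis.

To pass from this height to the distance from the teeth, note that every tooth point $(X,Z)$ satisfies
$$
0\le X\le1,\qquad Z\ge-\tfrac{1+\delta}4X^2,\tag{13}
$$
because tangents lie above a concave parabola. Let the rotor be at $(-a,-D')$, where $a\ge0$ and $D+d_1\theta^2\le D'\le1.1$. Its squared distance to $(X,Z)$ is at least
$$
X^2+\big(D'-\tfrac{1+\delta}4X^2\big)^2\ge D'^2 .
$$
This proves the claim. In particular, $p(1)$ is a start.

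By (1), for a small constant $c_1$, a move from $p(\theta)$ to $p(\theta')$ with $\max\{\xi_0,(1-c_1)\theta\}\le\theta'\le\theta$ has all margins at least $d$. It needs no force. We reach $p(\xi_0)$ in $O(\log(1/\xi_0))=O(n)$ such steps.

*Step 2 (One push).* Let $y$ be the $\xi_0$-state with frame $\hat p$ and rotor $(\xi_0,-D)$. By (13), the squared distance from its rotor to any tooth point is at least
$$
D^2+(X-\xi_0)^2-\tfrac23X^2\ge D^2-2\xi_0^2.
$$
Together with Lemma 8, this gives $\operatorname{clr}(y)\ge d-C\xi_0^2$. Also $\|y-p(\xi_0)\|_\infty\le C\xi_0$. By (1), all depths in the move to $y$ are at most $C\xi_0^2$.

Each robot occurs in $O(n)$ constraints. The target (3) therefore satisfies
$$
\|x-y\|_\infty\le C\kappa n\xi_0^4\le1 .
$$

*Step 3 (Free motion).* Apply Lemma 11 repeatedly, taking each target equal to the next state. After $O(n)$ steps, the rotor's abscissa lies in $[\xi_1/2,\xi_1]$. The next step has a depth of at least $\delta^2\xi_1^2/4>d_1\ge d$. ∎

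**Proof of Theorem 1.** Add two unit segments at distance at least $10$ from the construction. Relative to a point $z_0$, the first is horizontal and centred at $(0,-1-\sigma_0)$. The second runs from $(0,1+\sigma_0)$ to $(0,2+\sigma_0)$.

The first start is that of Lemma 12. In the second, one robot is at $z_0$. All others are parked at distance at least $4$ from each other and from everything else, with targets at their own positions. A square with $R=O(n)$ contains the scene and all targets used.

*Case 1: $\Gamma/d<1/12$.* Use the second start and target $z_0-(0,1)$. With only the two new segments present, the minimizer has a vertical displacement in $[-1,\frac12]$. No other wall is engaged there, so this is the exact step.

If this step were feasible, the robot would descend by at most $\sigma_0$. The two lower walls would then supply a force of at least $\frac12$. At a feasible state they supply at most $6\Gamma/d<\frac12$, a contradiction.

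*Case 2: $8\sigma_0\le d\le\frac12$.* Use the second start. A vertical displacement $z$ gives depth $t_1=d-\sigma_0+z$ for the near endpoint above. It gives depth $t_2=d-\sigma_0-z$ for both constraints below. A minimizer of $V_p$ has $t_1^2=2t_2^2$, so
$$
t_1=(4-2\sqrt2)(d-\sigma_0)>d .
$$
The far endpoint above has depth $t_1-1<0$, and no other wall is engaged. Taking this minimizer as the target makes the cubic chain infeasible, for every height.

*Case 3: $d\le8\sigma_0=d_1$ and $\Gamma/d\ge1/12$.* Here
$$
\kappa=\frac{(\Gamma/d^2)^2}{\Gamma/d}\le12\cdot2^{2cn}.
$$
Since $\xi_0^{-4}=0.9^{-4n/3}$, Lemma 12 applies when $c$ is small and $n$ is large.

*The dynamic model.* With unit mass and time step, its stage energy under a force $f$ is
$$
\tfrac12\|p^{\rm vel}-(y-p)\|^2+\tfrac12\|y^{\rm vel}-(y-p)\|^2-\langle f,y\rangle+W_p(y),
$$
where $p$ and $y$ denote positions. Its minimizer has $y^{\rm vel}=y-p$, and $y$ solves (2) with target $p+p^{\rm vel}+f$. The forces $f_i=x_i-2y_{i-1}+y_{i-2}$, with $y_{-1}=y_0$, therefore reproduce the kinematic chain. Up to the first infeasible step, they have norm at most $2$ per robot in all three cases.

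*Smoothing.* Stop at the first infeasible step. All earlier states have nonnegative clearance by (1). The smoothed normals therefore converge uniformly near these states as $\eta\to0$. The minimizer of each strongly convex stage depends continuously on its data. Over finitely many steps, the smoothed chain converges to the exact one, and the strict violation persists. ∎

**Proof of Proposition 3.** Keep only the rotor and the teeth. Replace the frame by a vertical unit segment whose upper endpoint is $q=(0,-2D)$. Throughout the motions above, the constraint of its lower endpoint has negative depth. The constraint of its upper endpoint is the pivot–rotor constraint with $\pi=0$.

The proofs of Lemmas 10–12 then apply with no bearings and with the pivot fixed at $q$. The start may now depend on $d$. Every wall of band $d$ with $\Gamma/d^3\le c\,\xi_0^{-4}/n$ thus fails within $O(n)$ steps. ∎
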